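\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\SC}{\mathit{SC}}

\title{Strategy Spaces Give Exactly Three Growth Rates for the Price of Anarchy under Exponential Latency Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure Nash equilibria of congestion games with $N$ players of unit weight, in which each resource $r$ has latency $a_rb^x$ at congestion $x$. The base $b>1$ is fixed, while the coefficients and the number of resources are arbitrary. The price of anarchy of such games can be exponential in $N$. Kannan, Busch and Spirakis asked whether restricting the strategy sets can keep it bounded for superpolynomial latencies.

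We determine the effect of every restriction that requires each player's strategy set to be a copy of a member of a given class of set systems. Unless the class leaves the players no choice, the worst price of anarchy is $\exp(\Theta(N^{1/3}))$, $\exp(\Theta(N^{1/2}))$ or $\exp(\Theta(N))$. The first rate occurs exactly for classes of matroids whose bases are a bounded number of exchanges apart. The second occurs exactly for the other classes of matroids in which a parameter that we call depth is bounded. Every remaining class has the third rate. For three standard classes we find the exact exponent. Up to factors polynomial in $N$, the price of anarchy is $b^{(3N)^{1/3}}$ for singleton strategies, $b^{\sqrt{2c_bN}}$ for uniform matroids, with an explicit constant $c_b$, and $b^{N(b-1)/(b+1)}$ for partition matroids. The classification extends to the latencies $x!$ and $x^x$, with an extra factor $\ln N$ in each exponent.
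\end{abstract}

\section{Introduction}

In a congestion game \cite{Ros} each player selects a set of resources and pays the sum of their latencies. The latency of a resource rises with its congestion, which is the total weight of its users. The social cost is the weighted sum of the players' costs. The price of anarchy \cite{KP} compares the social cost of the worst pure Nash equilibrium with the least possible social cost.

The application dictates which sets a player may select. A job that runs on one of several eligible machines has singleton strategies. A file that must be stored on any $k$ of several servers has the bases of a uniform matroid as its strategies. A request for one server in each of several regions gives a partition matroid. We ask how this structure affects the price of anarchy when latencies grow exponentially.

For polynomial latencies the worst price of anarchy is a constant determined by the degree \cite{AAE,CK,ADGMS,Rou}. Kannan, Busch and Spirakis \cite{KBS} considered superpolynomial latencies, for which it grows with the number of players. For their class $\mathcal L_1$, which includes $2^x$, $x!$ and $x^x$, they gave lower bounds that are exponential in the congestion. They asked whether restrictions on strategy sets and network topologies yield families with a bounded price of anarchy. Earlier, Chien and Sinclair \cite{CS} had compared Nash, strong and Pareto-optimal equilibria for exponential latencies, in symmetric and asymmetric games. Chandan, Paccagnan and Marden \cite{CPM} express the worst price of anarchy of $N$-player games with unrestricted strategy sets as the value of a linear program.

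When the number of players is unlimited, the structure of asymmetric strategy sets is largely irrelevant: singleton games already attain the general worst case. Caragiannis et al.\ \cite{CFKKM} proved this for affine latencies, Gairing and Schoppmann \cite{GS} for polynomials, and Bil\`o and Vinci \cite{BV} for general latencies under mild conditions. For exponential latencies that common worst case is infinite, so these results do not compare rates of growth. Matroid games have been studied for the existence and computation of equilibria \cite{ARV08,ARV09} and for their immunity to the Braess paradox \cite{FGHPZ}. Their price of anarchy has been bounded in the symmetric case, for uniform and paving matroids \cite{JKU,HM}. We know of no earlier tight bound, as a function of $N$, for asymmetric singleton or uniform matroid games with exponential latencies.

Several of our tools have earlier sources. Layered instances with decreasing coefficients appear in \cite{CFKKM,GS,BV}. Counting players across level sets of the latency is a standard method for makespan games \cite{CV,AART}. The local description of non-matroids in Lemma~\ref{lem:nonmatroid} comes from \cite{ARV08,ARV09}; see also \cite{HP}.

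\section{Contributions: Structural Characterization of PoA Growth}

A \emph{set system} is a nonempty family of nonempty subsets of a finite ground set, none of which contains another. The last condition costs no generality, since positive latencies make it pointless to use a superset of a strategy. We call a set system a \emph{matroid} if it is the family of bases of a matroid. Let $l$ be a positive non-decreasing function on the positive integers.

\begin{definition}\label{def:poa}
For a nonempty class $\cC$ of set systems, $\PoA_l(\cC,N)$ is the supremum of the price of anarchy over all games with the following properties.
\begin{itemize}
\item There are at most $N$ players, each of weight $1$, and finitely many resources.
\item Each resource $r$ has latency $a_rl(x)$ for some coefficient $a_r>0$.
\item Each player's strategy set is the image of a member of $\cC$ under an injective map from its ground set to the resources.
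\end{itemize}
\end{definition}

Different players may use different members of $\cC$ and different maps. Thus $\cC$ restricts the shape of each strategy set, but not the way in which strategy sets overlap. Two matroid parameters will decide the growth rate.

\begin{definition}\label{def:depth}
The \emph{diameter} of a matroid is the maximum of $|X\setminus Y|$ over bases $X,Y$. A \emph{ladder of length $k$} consists of a base $X$, distinct elements $e_1,\dots,e_k\in X$ and distinct elements $f_1,\dots,f_k\notin X$ such that
\[
X-e_s+f_s \text{ is a base for every } s,\qquad X-e_s+f_t \text{ is not a base when } s<t .
\]
The \emph{depth} of the matroid is the greatest length of a ladder.
\end{definition}

Depth never exceeds diameter. We write $U_{k,n}$ for the uniform matroid of all $k$-subsets of $n$ elements. The matroid $U_{k,2k}$ has diameter $k$ and depth $1$. The direct sum of $k$ copies of $U_{1,2}$, which is both a partition matroid and a graphic matroid, has diameter $k$ and depth $k$.

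If every member of $\cC$ has only one strategy, then $\PoA_l(\cC,N)=1$. All other classes are called \emph{nontrivial}, and we divide them into three types.
\begin{itemize}
\item \textbf{Type I:} all members are matroids and their diameters are bounded. Singleton strategies and matroids of bounded rank are examples.
\item \textbf{Type II:} all members are matroids, their diameters are unbounded, and their depths are bounded. The class of uniform matroids is an example.
\item \textbf{Type III:} some member is not a matroid, or the depths are unbounded.
\end{itemize}

Let $\rho(x)=l(x+1)/l(x)$. We call $l$ \emph{exponential-like} if $1<\liminf\rho(x)\le\limsup\rho(x)<\infty$. We call it \emph{factorial-like} if $x^c\le\rho(x)\le x^{c'}$ for some constants $c,c'>0$ and all large $x$. The first family contains every function of the class $\mathcal L_1$ of \cite{KBS} whose ratio has a finite limit, provided it is positive at $1$. The second contains $x!$ and $x^x$.

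\begin{result}\label{res:types}
If $l$ is exponential-like and $\cC$ is nontrivial, then as $N\to\infty$,
\[
\ln\PoA_l(\cC,N)=
\begin{cases}
\Theta(N^{1/3}) & \text{for Type I},\\
\Theta(N^{1/2}) & \text{for Type II},\\
\Theta(N) & \text{for Type III}.
\end{cases}
\]
If $l$ is factorial-like, each of the three rates is multiplied by $\ln N$. The implied constants depend on $l$ and $\cC$.
\end{result}

For these latencies and this kind of restriction, the question of \cite{KBS} therefore has a negative answer: no nontrivial class has a price of anarchy that is bounded, or even polynomial in $N$. A restriction can lower the exponential growth to one of just two smaller rates. For pure exponentials we also find the leading constants. Put
\begin{equation}\label{eq:cb}
c_b=\max_{0<\theta<1}\ \theta\bigl(1+\log_b(1-\theta)\bigr),
\end{equation}
so that $0<c_b<1$.

\begin{result}\label{res:exact}
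Fix $b>1$ and integers $\Delta,\kappa\ge1$, and let $l(x)=b^x$. Up to an additive error $O(\log N)$,
\[
\log_b\PoA_l(\cC,N)=
\begin{cases}
(3\Delta N)^{1/3} & \text{if $\cC$ is the class of all matroids of diameter at most $\Delta$},\\[2pt]
\sqrt{2c_b\kappa N} & \text{if $\cC$ is the class of all matroids of depth at most $\kappa$},\\[2pt]
\frac{b-1}{b+1}\,N & \text{if $\cC$ contains matroids of arbitrarily large depth}.
\end{cases}
\]
The value for $\Delta=1$ also holds for singleton strategies, and the value for $\kappa=1$ also holds for uniform matroids.
\end{result}

For the latency $2^x$, the exponents of singleton, uniform matroid and partition matroid games are about $1.44N^{1/3}$, $0.54\sqrt N$ and $N/3$. The last is also the exponent for unrestricted strategy sets. Since \cite{CPM} already characterizes unrestricted games, the point of the third case is that matroids attain this exponent.

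\medskip\noindent\emph{Remark.} Our upper bounds are explicit and hold more generally. They allow player weights in $(0,1]$ and a different latency on each resource, provided that one more unit of congestion multiplies each latency by at most $b$. The two subexponential bounds cannot be proved by a smoothness argument (Theorem~\ref{thm:mixed}).

\section{Game Formulation}

A game $G$ has a finite set of resources and at most $N$ players, where $N\ge2$. Player $\pi$ has a weight $w_\pi\in(0,1]$ and a set system of strategies. Resource $r$ has a positive non-decreasing latency $l_r$. A \emph{state} $S$ specifies a strategy $S_\pi$ for every player. Congestion, player cost and social cost are
\[
C_r(S)=\sum_{\pi:\,r\in S_\pi}w_\pi,\qquad
pc_\pi(S)=\sum_{r\in S_\pi}l_r(C_r(S)),\qquad
\SC(S)=\sum_r C_r(S)\,l_r(C_r(S)).
\]
A state is a \emph{Nash equilibrium} if no player can lower its cost by changing its own strategy. A state $S^*$ is \emph{optimal} if it minimizes $\SC$. The price of anarchy $\PoA(G)$ is the maximum of $\SC(S)/\SC(S^*)$ over Nash equilibria $S$.

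Let $b>1$. Our lower and upper bounds use the following two conditions, respectively.
\begin{itemize}
\item For an integer $\xi\ge1$, the function $l$ is \emph{$(b,\xi)$-steep} if $l(x+1)\ge b\,l(x)$ for all integers $x\ge\xi$.
\item A game is \emph{$b$-bounded} if $l_r(x+1)\le b\,l_r(x)$ for all resources $r$ and all real $x\ge0$.
\end{itemize}
With unit weights only the values $l(1),\dots,l(N)$ matter, so we may replace $l(x)$ by $l(\min\{N,\max\{1,\lceil x\rceil\}\})$. Hence the games of Definition~\ref{def:poa} may be treated as $b$-bounded whenever $b\ge\rho(x)$ for $1\le x<N$.

\section{Preliminaries}

A set system is a matroid exactly when, for all members $X,Y$ and every $e\in X\setminus Y$, there is an $f\in Y\setminus X$ such that $X-e+f$ is a member. We use three standard facts about matroids; see \cite[Chapters 39 and 40]{Sch}.
\begin{itemize}
\item[(M1)] For bases $X,Y$ there is a bijection $\varphi:X\setminus Y\to Y\setminus X$ such that $X-e+\varphi(e)$ is a base for every $e\in X\setminus Y$ \cite{Bru}.
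\item[(M2)] For any costs on the elements, a base $X$ has minimum total cost if no base of the form $X-e+f$ is cheaper. This follows from (M1).
\item[(M3)] Let $X$ be a base and let $Y$ be a set of the same size. If exactly one bijection has the property in (M1), then $Y$ is a base.
\end{itemize}
For a ladder, the only such bijection from $\{e_1,\dots,e_k\}$ to $\{f_1,\dots,f_k\}$ is $e_s\mapsto f_s$. By (M3), making all $k$ exchanges at once produces a base. This is why depth is at most diameter.

In a set system that is not a matroid, a player can be made to choose between one resource and two.

\begin{lemma}[cf.\ \cite{ARV08,ARV09,HP}]\label{lem:nonmatroid}
A set system that is not a matroid has members $X,Y$, an element $u\in X\setminus Y$ and distinct elements $v,v'\in Y\setminus X$ such that every member contained in $X\cup Y$ contains $u$ or contains both $v$ and $v'$.
\end{lemma}

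The proofs of all lemmas are given in the Appendix.

\section{Price of Anarchy Lower Bounds}\label{sec:lb}

Throughout this section $l$ is $(b,\xi)$-steep and all weights are $1$. In each construction a player has two designated strategies: $X$, used in the equilibrium $S$, and $Y$, used in a cheaper state $\overline S$. Some elements of its ground set are mapped explicitly to resources. Each remaining element is mapped to a private resource, whose latency at congestion $1$ is
\begin{equation}\label{eq:pad}
\varepsilon^2\ \text{ on } X,\qquad \varepsilon\ \text{ on } Y\setminus X,\qquad 1/\varepsilon\ \text{ outside } X\cup Y .
\end{equation}
We call these resources \emph{padding}. They add $O(\varepsilon)$ to the social costs of $S$ and $\overline S$, and we let $\varepsilon\to0$ after fixing everything else.

\subsection{Layered Games}

Choose $L\ge1$ and positive integers $R_0,\dots,R_L$, $x_0,\dots,x_L$ and $y_1,\dots,y_L$ with
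\begin{equation}\label{eq:layers}
\xi\le y_i\le x_i,\qquad R_iy_i=R_{i-1}x_{i-1}\qquad(1\le i\le L).
\end{equation}
Set $y_0=0$, $x_{L+1}=0$, $y_{L+1}=1$ and $R_{L+1}=R_Lx_L$. For $0\le i\le L+1$, layer $i$ consists of $R_i$ resources. Choose their coefficients so that $l_r(x_i)=b^{-i}$ in layer $i\le L$, and $l_r(1)=b^{-L}$ in layer $L+1$. Write $W_i=R_ix_ib^{-i}$.

A \emph{placement} gives each player a matroid from $\cC$, two bases $X,Y$, and an injective map from $(X\setminus Y)\cup(Y\setminus X)$ to the layers, subject to two conditions.
\begin{itemize}
\item[(P1)] Each resource of layer $i$ has congestion $x_i$ in $S$ and $y_i$ in $\overline S$.
\item[(P2)] If $e\in X\setminus Y$, $f\in Y\setminus X$ and $X-e+f$ is a base, then the layer of $f$ exceeds the layer of $e$ by at most $1$.
\end{itemize}
Each layer is cheaper than the previous one by a factor $b$, but a player who joins it raises its latency by at least that factor. So no player gains by advancing alone, even though all the players can gain greatly by advancing together.

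\begin{lemma}\label{lem:layered}
Given a placement with at most $N$ players, $S$ is a Nash equilibrium for all small $\varepsilon$, and
\[
\PoA_l(\cC,N)\ \ge\ \frac{\sum_{i=0}^LW_i}{W_L+\sum_{i=1}^LW_i\,b^{\,y_i-x_i}} .
\]
\end{lemma}

The three growth rates come from three placements. In the first, each layer up to $L$ is a single resource. To gain a factor $b^K$ we need about $K$ layers, with order $K^2$ players in a typical layer.

\begin{lemma}\label{lem:lb1}
Suppose $\cC$ contains a matroid with at least two bases. For every integer $K\ge\max\{2,\xi\}$ with $(K+1)^3\le3N$,
\[
\PoA_l(\cC,N)\ge b^{K-1}/N .
\]
\end{lemma}

With large diameter, one player can occupy a whole layer. The layers may then widen geometrically, and order $K$ players per layer suffice.

\begin{lemma}\label{lem:lb2}
Suppose $\cC$ contains matroids of arbitrarily large diameter. Let $\theta,\gamma\in(0,1)$ satisfy $b^\gamma\le b(1-\theta)$. For every integer $L\ge1$ with
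\[
(L+1)\Bigl(\frac{\gamma L}{2\theta}+\frac{\xi}{1-\theta}+2\Bigr)\le N,
\]
we have $\PoA_l(\cC,N)\ge b^{\gamma L-1}/(L+1)$.
\end{lemma}

With large depth, the same players can be used in every layer, and order $K$ players suffice in total.

\begin{lemma}\label{lem:lb3}
Suppose $\cC$ contains matroids of arbitrarily large depth. For all integers $x,y$ with $\xi\le y\le x<by$ and $x+y\le N$, we have $\PoA_l(\cC,N)\ge b^{x-y}$.
\end{lemma}

\subsection{Cyclic Games}

A single non-matroid gives exponential growth for a different reason. By Lemma~\ref{lem:nonmatroid}, a player can trade two cheap resources for one expensive resource. Such trades close a short chain of resources into a cycle, on which all congestions can be lowered at once.

\begin{lemma}\label{lem:lb4}
Suppose some member of $\cC$ is not a matroid, and let $k=1+\lceil\log_b2\rceil$. For every integer $D\ge\xi$ with $3k^2D\le N$, we have $\PoA_l(\cC,N)\ge b^D$.
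\end{lemma}

\section{Price of Anarchy Upper Bounds}\label{sec:ub}

Throughout this section the game is $b$-bounded and has at most $N$ players, with weights in $(0,1]$. Let $S$ be a Nash equilibrium and $S^*$ an optimal state. Scale the latencies so that $\SC(S^*)=1$, and put
\[
P=\SC(S),\qquad x_r=C_r(S),\qquad y_r=C_r(S^*),\qquad z_r=x_r-y_r,\qquad p_r=l_r(x_r).
\]
If $k\ge0$ is an integer and $z_r\le k$, then $p_r\le b^kl_r(y_r)$. Therefore
\begin{equation}\label{eq:cheap}
\sum_{r:\,z_r\le k}y_rp_r\le b^k .
\end{equation}
The usual summation of the equilibrium conditions now gives a bound for all strategy sets.

\begin{lemma}\label{lem:ub3}
For arbitrary strategy sets, $P\le b^3N\cdot b^{N(b-1)/(b+1)}$.
\end{lemma}

\subsection{Levels and Transfers}

Now assume that all strategy sets are matroids of depth at most $\kappa$, where $\kappa\ge1$. The \emph{level} of resource $r$ is $\lambda_r=\lfloor\log_bp_r\rfloor$. Let $V_j$ be the set of resources at level $j$. By \eqref{eq:cheap},
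\begin{equation}\label{eq:cheaplevel}
\sum_{r\in V_j:\,z_r\le k}y_r\le b^{k-j}\qquad\text{for all integers } j \text{ and } k\ge0 .
\end{equation}

For each player $\pi$, fix a bijection from $S_\pi\setminus S^*_\pi$ to $S^*_\pi\setminus S_\pi$ as in (M1). Each of its pairs $(e,f)$ is a \emph{transfer} of weight $w_\pi$ from $e$ to $f$. The weight of the transfers leaving $r$ is at most $x_r$, and the weight of those entering $r$ is at most $y_r$. The difference of these two weights is $z_r$.

Let $T_j$ be the total weight of the transfers from level $j$ to level $j-1$. Let $n_j$ be the total weight of the players who have at least one such transfer. Finally, define
\[
F_j=\sum_{r:\,\lambda_r\ge j}z_r,\qquad M_j=b^jF_j .
\]
Thus $F_j$ is the net congestion that the optimum removes from level $j$ and above. Since $\sum_rz_r=0$, only finitely many $F_j$ are nonzero.

\begin{lemma}\label{lem:levels}
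The following statements hold.
\begin{enumerate}
\item[(a)] $F_j\le T_j$ for every $j$.
\item[(b)] For each player there are at most $\kappa$ values of $j$ such that it has a transfer from level $j$ to level $j-1$. In particular, $\sum_jn_j\le\kappa N$.
\item[(c)] If $P\ge2b^2N$, then $M_{j_0}\ge P/(2b\kappa N^2)$ for some level $j_0$.
\end{enumerate}
\end{lemma}

\subsection{Bounded Diameter and Bounded Depth}

Both remaining bounds descend from level $j_0$. The congestion removed above a level must be received by the next level down. By \eqref{eq:cheaplevel}, an expensive level can receive it only if its own congestion falls substantially, which sends still more weight downward.

When the diameter is bounded, we use the resulting additive growth of $F_j$, together with the bound on the total weight of all transfers.

\begin{lemma}\label{lem:ub1}
If all strategy sets are matroids of diameter at most $\Delta$, where $\Delta\ge1$, then
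\[
P\le2b^5\Delta^2N^3\cdot b^{(3\Delta N)^{1/3}} .
\]
\end{lemma}

When only the depth is bounded, the total weight of the transfers can be arbitrarily large. However, if few players carry the transfers out of a level, those transfers must leave many different resources, and $F_j$ grows by a multiplicative factor. The constant $c_b$ expresses the best balance between this growth and the falling latencies.

\begin{lemma}\label{lem:ub2}
If all strategy sets are matroids of depth at most $\kappa$, where $\kappa\ge1$, then
\[
P\le8b^5\kappa^2N^3\cdot b^{\sqrt{2c_b\kappa N}} .
\]
\end{lemma}

\section{$\PoA$: Structural Characterizations}

We now match the bounds of Sections~\ref{sec:lb} and~\ref{sec:ub}. Theorem~\ref{thm:types} is Result~\ref{res:types}, and Theorem~\ref{thm:exact} is Result~\ref{res:exact}.

\begin{theorem}\label{thm:types}
Let $\alpha=1/3$, $1/2$ or $1$ according as $\cC$ has Type I, II or III. Then $\ln\PoA_l(\cC,N)$ is $\Theta(N^\alpha)$ for exponential-like $l$, and $\Theta(N^\alpha\ln N)$ for factorial-like $l$.
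\end{theorem}

\begin{proof}
For the upper bounds take $b=\max\{2,\rho(1),\dots,\rho(N-1)\}$. Then $\ln b=O(1)$ for exponential-like $l$, and $\ln b=O(\ln N)$ for factorial-like $l$. Apply Lemma~\ref{lem:ub1} to Type I, Lemma~\ref{lem:ub2} (with $c_b<1$) to Type II, and Lemma~\ref{lem:ub3} to Type III.

For the lower bounds, first let $l$ be exponential-like. It is $(b,\xi)$-steep for some constants $b>1$ and $\xi$. Let $N$ be large.
\begin{itemize}
\item For Type I, Lemma~\ref{lem:lb1} with $K=\lfloor(3N)^{1/3}\rfloor-1$ gives
\begin{equation}\label{eq:L1}
\log_b\PoA_l(\cC,N)\ge(3N)^{1/3}-O(\log N).
\end{equation}
\item For Type II, let $\theta$ attain the maximum in \eqref{eq:cb} and put $\gamma=1+\log_b(1-\theta)$. Then $0<\gamma<1$ and $\theta\gamma=c_b$. The largest $L$ allowed in Lemma~\ref{lem:lb2} is $\sqrt{2\theta N/\gamma}-O(1)$, so
\begin{equation}\label{eq:L2}
\log_b\PoA_l(\cC,N)\ge\sqrt{2c_bN}-O(\log N).
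\end{equation}
\item If $\cC$ contains matroids of arbitrarily large depth, Lemma~\ref{lem:lb3} with $y=\lfloor N/(b+1)\rfloor+1$ and $x=N-y$ gives
\begin{equation}\label{eq:L3}
\log_b\PoA_l(\cC,N)\ge\frac{b-1}{b+1}\,N-2 .
\end{equation}
\item If $\cC$ contains a non-matroid, apply Lemma~\ref{lem:lb4} with $D=\lfloor N/(3k^2)\rfloor$.
\end{itemize}

Now let $l$ be factorial-like, with $\rho(x)\ge x^c$ for large $x$. Put $\xi=\lceil N^{1/4}\rceil$ and $b=\xi^c$. For large $N$, the function $l$ is $(b,\xi)$-steep, $b\ge4$, and $\ln b=\Omega(\ln N)$. Use Lemma~\ref{lem:lb1} with the same $K$ as above, and Lemma~\ref{lem:lb2} with $\theta=\gamma=1/2$ and $L=\lfloor\sqrt N\rfloor$. Use Lemma~\ref{lem:lb3} with $y=\lfloor N/3\rfloor$ and $x=2y$, and Lemma~\ref{lem:lb4} with $k=2$ and $D=\lfloor N/12\rfloor$. In each case $\ln\PoA_l(\cC,N)=\Omega(N^\alpha\ln b)$.
\end{proof}

\begin{theorem}\label{thm:exact}
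Fix $b>1$ and integers $\Delta,\kappa\ge1$, and let $l(x)=b^x$. Within $O(\log N)$, the value of $\log_b\PoA_l(\cC,N)$ is
\begin{enumerate}
\item[(i)] $(3N)^{1/3}$ for singleton strategies, and $(3\Delta N)^{1/3}$ for the class of all matroids of diameter at most $\Delta$;
\item[(ii)] $\sqrt{2c_bN}$ for uniform matroids, and $\sqrt{2c_b\kappa N}$ for the class of all matroids of depth at most $\kappa$;
\item[(iii)] $N(b-1)/(b+1)$ for every class containing matroids of arbitrarily large depth.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $b^x$ is $(b,1)$-steep, and the games are $b$-bounded. Lemmas~\ref{lem:ub3}, \ref{lem:ub1} and~\ref{lem:ub2} give all the upper bounds. Inequalities \eqref{eq:L1}--\eqref{eq:L3} give the lower bounds for singletons, for uniform matroids, and in (iii).

For general $\Delta$, take the game constructed in the proof of Lemma~\ref{lem:lb1} for $\Delta N$ players, using the matroid $U_{1,2}$. For general $\kappa$, take the game constructed in the proof of Lemma~\ref{lem:lb2} for $\kappa N$ players, using the matroids $U_{R_i,2R_i}$. Choose the parameters as for \eqref{eq:L1} and \eqref{eq:L2}. Neither game needs padding.

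List the players in order of the layer that they occupy in $S$. Two players whose ground sets meet occupy the same layer or consecutive layers. Two consecutive layers hold $O(N^{2/3})$ players, which is less than $N$ for large $N$. Hence players whose positions in the list are congruent modulo $N$ have disjoint ground sets. Merge each congruence class into one player of weight $1$, whose strategy set is the direct sum of the matroids in the class. The merged player makes independent choices on disjoint sets of resources. So $S$ remains a Nash equilibrium, and the social costs of $S$ and $\overline S$ are unchanged.

A direct sum of at most $\Delta$ copies of $U_{1,2}$ has diameter at most $\Delta$. In a direct sum of uniform matroids, each pair $(e_s,f_s)$ of a ladder lies within one summand. Two pairs cannot lie in the same summand, since every exchange within a summand gives a base. A sum of at most $\kappa$ uniform matroids therefore has depth at most $\kappa$.
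\end{proof}

The smoothness method is the standard way to bound the price of anarchy, and every bound that it proves also holds for mixed equilibria \cite{Rou}. The following simple observation shows that it cannot prove Lemma~\ref{lem:ub1} or Lemma~\ref{lem:ub2}.

\begin{theorem}\label{thm:mixed}
For $l(x)=b^x$ and even $N$, some singleton game with $N$ players has a mixed Nash equilibrium whose expected social cost is at least $\bigl((1+b)/(2\sqrt b)\bigr)^N$ times the optimum.
\end{theorem}

\begin{proof}
Let every player choose independently and uniformly between the same two resources, each with latency $b^x$. By symmetry this is an equilibrium. Its expected social cost is $Nb\,((1+b)/2)^{N-1}\ge N((1+b)/2)^N$. An even split costs $Nb^{N/2}$.
\end{proof}

\section{Conclusions}

For exponential-like and factorial-like latencies with arbitrary coefficients, we have determined the order of growth of the logarithm of the pure price of anarchy for every class of individual strategy sets. Singleton, uniform matroid and partition matroid games all have an unbounded price of anarchy, but they need order $K^3$, $K^2$ and $K$ players, respectively, to lose a factor $b^K$ under the latency $b^x$.

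Our lower bounds allow the resources and their coefficients to depend on $N$, and they allow strategy sets to overlap freely. We have not classified restrictions on the overlap, such as symmetry or a common network. It also remains to find the corresponding classification for superpolynomial latencies with $l(x+1)/l(x)\to1$, including the class $\mathcal L_2$ of \cite{KBS}, and the leading constant for an arbitrary fixed set system.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:nonmatroid}]
There are members $X,Y$ and an element $u\in X\setminus Y$ such that $X-u+f$ is not a member for any $f\in Y\setminus X$. Choose such a triple with $|Y\setminus X|$ as small as possible. If a member $Z\subseteq X\cup Y$ avoids $u$, then $(X,Z,u)$ is also such a triple, so $Z\setminus X=Y\setminus X$. If $|Y\setminus X|\ge2$, any two elements of $Y\setminus X$ serve as $v,v'$.

Otherwise $Y\setminus X=\{f\}$, since no member contains another. Then $Y\subseteq X-u+f$, and equality is excluded, so $|X\setminus Y|\ge2$. A member $Z\subseteq X\cup Y$ that avoids $f$ is contained in $X$ and hence equals $X$. The lemma now holds with $X$ and $Y$ interchanged, with $f$ in the role of $u$, and with two elements of $X\setminus Y$ as $v,v'$.
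\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layered}]
Fix a player. Give each element of $X$ its latency in $S$, and give every other element the latency it would have if the player joined it. The player's cost after any deviation is the sum of these values over its new base. By (M2), it suffices to check the bases $X-e+f$.

If $e$ or $f$ is padding, then $e$ costs $\varepsilon^2$ or $f$ costs $1/\varepsilon$, and the exchange does not help for small $\varepsilon$. Otherwise let $e$ be in layer $i$ and $f$ in layer $j$. Then $1\le j\le i+1$ by (P1) and (P2). If $j\le L$, then $f$ costs at least $b\cdot b^{-j}$, because $x_j\ge\xi$. If $j=L+1$, it costs $b^{-L}=b^{1-j}$. In both cases $f$ costs at least $b^{-i}$, which is the cost of $e$. So $S$ is a Nash equilibrium.

In $S$, layer $i\le L$ contributes $W_i$ to the social cost. In $\overline S$, layer $0$ is empty and layer $L+1$ contributes $W_L$. For $1\le i\le L$, steepness and \eqref{eq:layers} show that layer $i$ contributes at most $R_iy_ib^{-i}b^{y_i-x_i}\le W_ib^{y_i-x_i}$. Now let $\varepsilon\to0$.
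\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb1}]
Take $L=K-1$, $R_i=1$, $x_i=\sum_{s=0}^i(K-s)$ and $y_i=x_{i-1}$. Then \eqref{eq:layers} holds, because $y_i\ge K\ge\xi$. The given matroid has two bases $X$ and $Y=X-e+f$. For each $i\le L$, create $x_i$ players who map $e$ to the resource of layer $i$ and $f$ to layer $i+1$. For $i=L$, give each player a different resource of layer $L+1$. This is a placement, and the number of players is
\[
\sum_{i=0}^Lx_i=\sum_{s=0}^{K-1}(K-s)^2\le\frac{(K+1)^3}{3}\le N .
\]
For $1\le i\le L$ we have $W_ib^{y_i-x_i}=x_ib^{-K}$, and $W_L=x_Lb^{1-K}$. The denominator in Lemma~\ref{lem:layered} is thus at most $2Nb^{1-K}$. The numerator is at least $W_0=K\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb2}]
Take
\[
x_i=\Bigl\lceil\frac{\gamma(L-i)}{\theta}\Bigr\rceil+\Bigl\lceil\frac{\xi}{1-\theta}\Bigr\rceil,\qquad
y_i=\lceil(1-\theta)x_i\rceil,\qquad
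R_i=\prod_{s=0}^{i-1}x_s\prod_{s=i+1}^Ly_s .
\]
Then \eqref{eq:layers} holds. Also $R_{i+1}\ge R_i$ for $0\le i\le L$, because $y_{i+1}\le x_i$. The hypothesis on $L$ gives $\sum_ix_i\le N$.

A matroid of diameter at least $R_i$ has bases $X,Y$ with $|X\setminus Y|=R_i$, since one exchange can reduce the distance between two distinct bases by one. For each $i\le L$, create $x_i$ players with such a pair of bases. Each maps $X\setminus Y$ onto the whole of layer $i$. Arrange layer $i+1$ in a cycle, and let these players map their sets $Y\setminus X$ to successive blocks of $R_i$ consecutive resources. No block repeats a resource, since $R_i\le R_{i+1}$. The blocks cover each resource exactly $x_iR_i/R_{i+1}=y_{i+1}$ times. Thus (P1) holds, and (P2) is immediate.

For $1\le i\le L$,
\[
\frac{W_i}{W_{i-1}}=\frac{x_i}{by_i}\le\frac1{b(1-\theta)}\le b^{-\gamma},
\qquad
x_i-y_i>\theta x_i-1\ge\gamma(L-i)-1 .
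\]
Hence each of the $L+1$ terms in the denominator of Lemma~\ref{lem:layered} is at most $W_0b^{1-\gamma L}$. The numerator is at least $W_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb3}]
For any $L\ge1$, take $x_i=x$, $y_i=y$ and $R_i=x^iy^{L-i}$. By \eqref{eq:layers}, there is a multigraph on the layered resources in which every edge runs from some layer to the next, and each resource of layer $i$ has $x_i$ outgoing and $y_i$ incoming edges. This multigraph is bipartite and has maximum degree at most $x+y\le N$. By K\H{o}nig's edge-colouring theorem, its edges can be partitioned into at most $N$ nonempty matchings. Create one player for each matching.

Suppose a matching has $k$ edges. Order them by non-decreasing layer of their tails. Choose a ladder of length $k$ in a matroid from $\cC$; one exists because an initial segment of a ladder is a ladder. Map $e_s$ to the tail and $f_s$ to the head of the $s$th edge. This map is injective because the edges form a matching. Let $X$ be the base of the ladder, and let $Y$ be the base obtained by making all $k$ exchanges. Condition (P1) follows from the degrees. If $X-e_s+f_t$ is a base, then $t\le s$, so the layer of $f_t$ is at most one more than the layer of $e_s$. This is (P2).

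Here $W_i=W_0\,(x/(by))^i$, so $W_L/W_0\to0$ as $L\to\infty$. The bound of Lemma~\ref{lem:layered} is at least $1/(b^{y-x}+W_L/W_0)$, which tends to $b^{x-y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb4}]
Take $X,Y,u,v,v'$ from Lemma~\ref{lem:nonmatroid}. Note that $k\ge2$ and $b^{1-k}+b^{-k}\le1$. There are $k+1$ shared resources $r_0,\dots,r_k$ and two kinds of players.
\begin{itemize}
\item A \emph{step player of index $j$} maps $u$ to $r_j$ and $v$ to $r_{j+1}$. It plays $X$ in $S$ and $Y$ in $\overline S$. There are $(k+j+2)D$ such players for each $0\le j\le k-2$, and $kD$ for $j=k-1$.
\item A \emph{return player} maps $v$ to $r_{k-1}$, $v'$ to $r_k$ and $u$ to $r_0$. It plays $Y$ in $S$ and $X$ in $\overline S$. There are $(k+1)D$ such players.
\end{itemize}
All other elements are padding. For return players, the roles of $X$ and $Y$ in \eqref{eq:pad} are interchanged. The number of players is at most $(2k^2+1)D\le N$. The congestions are as follows.
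\[
\begin{array}{c|cc}
 & S & \overline S\\ \hline
r_j,\ \ 0\le j\le k-1 & (k+j+2)D & (k+j+1)D\\
r_k & (k+1)D & kD
\end{array}
\]
All of them are at least $\xi$. Choose the coefficients so that $r_j$ has latency $b^{-j}$ in $S$. Joining $r_j$ then costs at least $b^{1-j}$.

We check that $S$ is a Nash equilibrium for small $\varepsilon$. Only deviations to members $Z\subseteq X\cup Y$ need to be considered, since any other deviation costs at least $1/\varepsilon$.

A step player of index $j$ pays $b^{-j}+O(\varepsilon^2)$. If $Z\ne X$ contains $u$, it also contains an element outside $X$, so it costs at least $b^{-j}+\varepsilon$. If $Z$ avoids $u$, it contains $v$ and $v'$, and again costs at least $b^{-j}+\varepsilon$.

A return player pays $b^{1-k}+b^{-k}+O(\varepsilon^2)$, which is less than $b$. If $Z$ contains $u$, it costs at least $b$. If $Z\ne Y$ avoids $u$, it contains $v$, $v'$ and an element outside $Y$, so it costs at least $b^{1-k}+b^{-k}+\varepsilon$.

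In $\overline S$ the congestion of every $r_j$ is lower by $D$, so its contribution to the social cost is smaller by a factor of at least $b^D$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ub3}]
Player $\pi$ does not gain by moving to $S^*_\pi$, so
\[
\sum_{r\in S_\pi\setminus S^*_\pi}p_r\le b\sum_{r\in S^*_\pi\setminus S_\pi}p_r .
\]
Let $o_r$ be the total weight of the players who use $r$ in both states, and put $g_r=(x_r-o_r)-b(y_r-o_r)$. Multiplying the inequality by $w_\pi$ and summing over the players gives $\sum_rg_rp_r\le0$.

Let $k=\lceil N(b-1)/(b+1)\rceil+1$. Since $(x_r-o_r)+(y_r-o_r)\le N$, we have $y_r-o_r\le(N-z_r)/2$. If $z_r>k$, it follows that
\[
g_r=z_r-(b-1)(y_r-o_r)\ge\frac{(b+1)z_r-(b-1)N}{2}\ge1\ge\frac{x_r}N .
\]
For every other resource we use $g_r\ge x_r-by_r\ge x_r/N-by_r$. By \eqref{eq:cheap}, we obtain $0\ge P/N-b^{k+1}$, which implies the lemma.
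\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
If $S_\pi-e+f$ is a base, where $e\in S_\pi$ and $f\notin S_\pi$, then the equilibrium condition gives $p_e\le l_f(x_f+w_\pi)\le bp_f$. Hence
\begin{equation}\label{eq:onelevel}
\lambda_f\ge\lambda_e-1 .
\end{equation}

(a) The quantity $F_j$ is the weight of the transfers leaving $\bigcup_{i\ge j}V_i$, minus the weight of those entering it. By \eqref{eq:onelevel}, every transfer that leaves this set goes from level $j$ to level $j-1$.

(b) Suppose $\pi$ has transfers $(e_s,f_s)$ from level $j_s$ to level $j_s-1$, where $j_1>\dots>j_k$. For $s<t$ we have $\lambda_{f_t}=j_t-1\le\lambda_{e_s}-2$. By \eqref{eq:onelevel}, $S_\pi-e_s+f_t$ is not a base. These pairs therefore form a ladder, so $k\le\kappa$.

(c) If $z_r>1$, then $Nz_r\ge N\ge x_r$. If $z_r\le1$, we use $Nz_r\ge x_r-Ny_r$ instead. Multiply by $b^{\lambda_r}$, which lies between $p_r/b$ and $p_r$, and sum over $r$. By \eqref{eq:cheap} with $k=1$,
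\[
N\sum_rz_rb^{\lambda_r}\ge\frac Pb-Nb\ge\frac P{2b} .
\]
Consequently,
\[
\sum_jM_j=\sum_rz_r\sum_{j\le\lambda_r}b^j=\frac b{b-1}\sum_rz_rb^{\lambda_r}\ge\frac P{2bN} .
\]
By (a) and (b), at most $\kappa N$ of the numbers $M_j$ are positive. The largest of them satisfies the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ub1}]
We may assume $P\ge2b^2N$. Apply Lemma~\ref{lem:levels} with $\kappa=\Delta$. Each player has at most $\Delta$ transfers, so $\sum_jT_j\le\Delta N$. Put
\[
D=\lfloor\log_bM_{j_0}\rfloor,\qquad q=\lceil\log_b(\Delta N)\rceil\ge1,\qquad K=D-q-2 .
\]
Then $b^{D-j_0}\le F_{j_0}\le\Delta N$, so $j_0\ge D-q$. We show that $K\le(3\Delta N)^{1/3}$. This is trivial for $K\le0$, so assume $K\ge1$. We claim that
\begin{equation}\label{eq:additive}
F_{j_0-t}\ge F_{j_0-t+1}+(K-t+1)\qquad(1\le t\le K).
\end{equation}

Suppose \eqref{eq:additive} holds for all smaller values of $t$. Set $j=j_0-t$ and $k=D-1-t$; both are nonnegative. By induction $F_{j+1}\ge F_{j_0}$, so
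\[
\sum_{r\in V_j}y_r\ge T_{j+1}\ge F_{j+1}\ge b^{D-j_0}>b^{k-j}.
\]
By \eqref{eq:cheaplevel}, some $r\in V_j$ has $z_r>k$. The resources of $V_j$ with $z_r\le0$ satisfy $\sum z_r\ge-\sum y_r\ge-b^{-j}\ge-1$, again by \eqref{eq:cheaplevel}. Therefore
\[
F_j-F_{j+1}=\sum_{r\in V_j}z_r\ge k-1=K+q-t\ge K-t+1,
\]
which proves \eqref{eq:additive}. Summing, we get
\[
\Delta N\ge\sum_{t=1}^KF_{j_0-t}\ge\sum_{t=1}^K\sum_{s=1}^t(K-s+1)=\sum_{s=1}^K(K-s+1)^2\ge\frac{K^3}3 .
\]
Finally, Lemma~\ref{lem:levels}(c) and $b^q\le b\Delta N$ give
\[
P\le2b\Delta N^2\,b^{D+1}=2b\Delta N^2\,b^{K+q+3}\le2b^5\Delta^2N^3\,b^K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ub2}]
We may assume $P\ge2b^2N$. We first derive a recurrence for $M_j$. Fix a level $j$ and an integer $k\ge1$. Put $\theta=\min\{1,k/n_j\}$, with $\theta=1$ if $n_j=0$. For $r\in V_j$, let $s_r$ be the weight of the transfers from $r$ to level $j-1$. Each player has at most one transfer leaving $r$, so $s_r\le n_j$ and $\theta s_r\le k$. Also $s_r\le x_r$.

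If $z_r>k$, then $z_r\ge\theta s_r$. If $z_r\le k$, we use $z_r=x_r-y_r\ge\theta s_r-y_r$. Summing over $V_j$ and applying \eqref{eq:cheaplevel} and Lemma~\ref{lem:levels}(a), we obtain
\[
F_j-F_{j+1}\ge\theta T_j-b^{k-j}\ge\theta F_j-b^{k-j}.
\]
Equivalently,
\begin{equation}\label{eq:mult}
M_{j+1}\le b(1-\theta)M_j+b^{k+1}.
\end{equation}

Put $q=\lceil\log_b(2\kappa N)\rceil$ and $\eta=-\log_b(1-b^{-q})$. Since $-\ln(1-t)\le2t$ for $0\le t\le1/2$, we have $\eta\le1/(\kappa N\ln b)$. Whenever $M_j>0$, define $v_j=\log_bM_j-q-2$.

Suppose $M_{j+1}>0$ and $v_{j+1}>0$. Choose $k=\lfloor v_{j+1}\rfloor+1$, so that $k>v_{j+1}$ and $b^{k+1}\le b^{-q}M_{j+1}$. Then \eqref{eq:mult} gives
\[
0<(1-b^{-q})M_{j+1}\le b(1-\theta)M_j .
\]
This forces $\theta<1$ and $M_j>0$. In particular $k=\theta n_j$. Taking logarithms and multiplying by $k$ yields
\[
k\,(v_{j+1}-v_j)\le n_j\,\theta\bigl(1+\log_b(1-\theta)+\eta\bigr)\le(c_b+\eta)\,n_j .
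\]
Writing $v^+=\max\{v,0\}$, we deduce
\begin{equation}\label{eq:square}
v_{j+1}^2-(v_j^+)^2\le2(c_b+\eta)\,n_j .
\end{equation}
Indeed, the left side is nonpositive if $v_j\ge v_{j+1}$, and otherwise it is at most $2k(v_{j+1}-v_j)$.

Start at $j_0$ and descend one level at a time for as long as $v$ is positive. Each step reaches a level with $M_j>0$. Since $M_j=0$ for all sufficiently low levels, the descent must stop at a level with $v_j\le0$. Summing \eqref{eq:square} along the way and using Lemma~\ref{lem:levels}(b), we get
\[
(v_{j_0}^+)^2\le2(c_b+\eta)\kappa N\le2c_b\kappa N+\frac2{\ln b} .
\]
Now $b^{\sqrt{2/\ln b}}=e^{\sqrt{2\ln b}}\le e^{1/2}b\le2b$, and $b^q\le2b\kappa N$. Hence
\[
M_{j_0}=b^{\,v_{j_0}+q+2}\le4b^4\kappa N\cdot b^{\sqrt{2c_b\kappa N}} .
\]
Combining this with Lemma~\ref{lem:levels}(c) completes the proof.
\end{proof}

\end{document}
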